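# Error Exponents of Classification Logit Two-sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification logit test of Cheng and Cloninger trains a network on one part of the data and compares the averages of its logit on the other part. This paper asks how fast the type-II error decays when unlucky training sets are counted. If the trained logit consistently estimates the log density ratio, the decay is slower than exponential for every pair of equivalent non-atomic distributions. Under a Lipschitz bound $\Lambda$, for positive Lipschitz densities on a $d$-dimensional manifold, the exponent has exact order $\Lambda^{-d/(d+1)}$.

We then find the best exponent that any training method can guarantee. At squared Hellinger distance $h$ it equals $-2\log(1-h/5)$, whereas tests without splitting reach $-2\log(1-h)$. It is attained for all $h$ at once by training on three fifths of the data with label smoothing $1/5$, and no other split attains it. If the witness may be trained $K$ times, the exact constant replacing $1/5$ is $1-2/u_{K+1}$, where $u_1=2$ and $u_{k+1}=u_k+1/u_k$.

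## 1 Introduction

In the two-sample problem one observes $n$ samples from each of two unknown distributions $p$ and $q$, and tests whether $p=q$. A classical measure of a test is the exponential rate at which its type-II error decays, with the level and the alternative held fixed. The best possible rate is

$$-2\log\big(1-h(p,q)\big),\qquad h(p,q):=1-\int\sqrt{pq},\tag{1}$$

and kernel tests attain it without knowing $p$ or $q$ [21].

Cheng and Cloninger [6] proposed to train a softmax classifier on half of the data and to use the difference of its mean logits on the other half as a test statistic. Their analysis shows that training succeeds with high probability, and then studies the power with the trained network held fixed. The true logit $\log(p/q)$ is the ideal witness for the rate (1), so one might expect the test to keep half of that rate.

On the exponential scale, however, a misleading training set matters as much as a misleading testing set. The current paper asks what the error exponent of the whole procedure is, and which loss and split make it largest. The contributions are as follows.

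- **Softmax training.** Consistent estimation of the logit forces the exponent to be zero. The Lipschitz regularization of [6] restores a positive exponent, but it vanishes like $\Lambda^{-d/(d+1)}$ as the bound $\Lambda$ is relaxed.
- **The optimal test.** For every split and every Hellinger distance we find the exact minimax exponent over all training methods. A label-smoothed logit attains it. The best training fraction is $3/5$, and its exponent is (1) with $h$ replaced by $h/5$.
- **Retraining.** We find the exact minimax exponent when the witness is trained $K$ times. The constant $1/5$ becomes $9/29,\ 361/941,\dots$, and its distance from $1$ is asymptotic to $\sqrt{2/K}$.

### 1.1 Related works

**Classifier two-sample tests.** Tests based on held-out accuracy, class probabilities or learned witnesses were studied in [4, 6, 13, 14, 15], with further guarantees for networks in [11, 20]. Kim et al. [12] computed the power of accuracy tests for high-dimensional Gaussian data. The closest result that includes the training error is due to Gerber, Han and Polyanskiy [8]. For several classes they show that accuracy tests have minimax sample complexity, including the dependence on the error probability, up to constant or logarithmic factors. An exact exponent requires the constant.

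**Error exponents.** Zhu et al. [21] proved that (1) is optimal and attainable on general spaces. Finite-alphabet refinements appear in [9, 10]. Braca et al. [3] study large deviations of a learned statistic with its trained parameters fixed. Ramdas [17] shows that, on finite alphabets, a test whose predictor is updated after every observation attains (1). To our knowledge, the exponent available with one training, or with any fixed number of trainings, had not been determined.

**Tools.** Label smoothing was introduced as a regularizer in [19]. We use an observation of Błasiok et al. [2]: a size-penalized loss minimizer cannot be improved much by appending a small network, and is therefore multicalibrated. The order $K^{-1/2}$ also appears in online learning with limited switching [5].

## 2 Logit test and its error exponent

### 2.1 Preliminary

Let $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$ be independent samples in $\mathbb R^D$. We use the same letter for a distribution and for its density with respect to a dominating measure. The level $\alpha\in(0,1/2)$ is fixed.

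Let $\beta_n(p,q)$ be the probability that a test accepts $p=q$. It is taken over all samples and all algorithmic randomness. The *error exponent* is

$$\mathcal E(p,q)=\liminf_{n\to\infty}-\frac1n\log\beta_n(p,q).$$

Throughout, $\mathcal M\subset\mathbb R^D$ is a compact connected smooth manifold of dimension $d\ge1$, with normalized volume $\nu$. Let $\mathcal P_h$ be the set of all pairs of distributions on $\mathbb R^D$ with $h(p,q)\ge h$. Let $\mathcal P_h(\mathcal M)$ consist of those pairs which have smooth, strictly positive densities on $\mathcal M$.

### 2.2 Classification logit test

Use $n_0$ pairs $(x_i,y_i)$ for training and $n_1=n-n_0$ for testing. With $\sigma(t)=1/(1+e^{-t})$, the training objective and the statistic of [6] are

$$L_n[f]=\frac1{2n_0}\sum_{\rm train}\big[\log2\sigma(f(x_i))+\log2\sigma(-f(y_i))\big],\qquad \hat T[f]=\frac1{n_1}\sum_{\rm test}\big[f(x_i)-f(y_i)\big].$$

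Their expectations are denoted by $L[f]$ and $T[f]$. Given a trained witness $\hat f$, the *logit test* rejects when $\hat T[\hat f]>\tau$. Here $\tau$ is the exact $(1-\alpha)$-quantile of the statistic under permutations of the testing labels.

The permutation distribution is symmetric, so $\tau\ge0$. If $|\hat f|\le B$, its variance is at most $4B^2/n_1$, and Chebyshev's inequality gives

$$\tau\le 2B/\sqrt{\alpha n_1}.\tag{2}$$

### 2.3 Held-out tests with $K$ rounds

Our impossibility results cover a larger family of tests. Divide the $n$ pairs into batches $0,\dots,K$ of deterministic sizes $n_0,\dots,n_K$. For $k\ge1$, an arbitrary randomized algorithm computes a measurable witness $f_k:\mathbb R^D\to\mathbb R$ from the earlier batches. Let $\hat T_k$ be the average of $f_k(x_i)-f_k(y_i)$ over batch $k$.

A *$K$-round test* is any test that accepts whenever $\hat T_1,\dots,\hat T_K$ are all nonpositive.

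The logit test, the accuracy test and the one-sided witness tests of [13, 14] are one-round tests. Betting tests [17, 18] are $K$-round tests when the bet is constant within each batch and the wealth is inspected at the ends of batches. This follows from $\log2\sigma(t)\le t/2$ and $\log(1+t)\le t$.

### 2.4 Roadmap of analysis

A training set can miss a component of small mass at a small exponential cost. This has two consequences.

1. Where only one class was seen, softmax training makes the logit very large. A few testing samples from the other class then reverse the sign of $\hat T$ (Section 4).
2. No training method can tell where a missed component lies. This bounds the exponent of every held-out test (Proposition 5.5).

Label smoothing removes the first problem. A pointwise inequality (Lemma 5.6) shows that the second is then the only loss in the worst case. All proofs are in Section 6.

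## 3 Example of data on $\mathbb R$

The following informal example shows where the constants come from. Let $p$ put mass $4/5$ uniformly on $[0,1]$, and mass $1/5$ on a very short interval inside $[2,3]$. Let $q$ put mass $4/5$ uniformly on $[2,3]$, and mass $1/5$ on a very short interval inside $[0,1]$. The distributions are almost singular, so (1) is arbitrarily large.

With probability about $(4/5)^{2n_0}$, no training sample comes from the short intervals. A classifier then gives a high score to $[0,1]$ and a low score to $[2,3]$. Its test fails if half of each testing sample comes from the short intervals. Up to polynomial factors, this has probability

$$\Big(2\sqrt{\tfrac15\cdot\tfrac45}\Big)^{2n_1}=(4/5)^{2n_1}.$$

The product is $(4/5)^{2n}$, whatever the split. Section 5 shows that no training method escapes examples of this kind, and that the label-smoothed logit faces no worse ones.

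## 4 Exponent of softmax training

In this section $n_0/n\to\lambda\in(0,1)$. Call a training rule *consistent* if, for every pair $(p,q)$, $\sigma(\hat f)$ converges to $p/(p+q)$ in $L^1(p+q)$, in probability. This is the usual goal of softmax training over a growing network family.

**Proposition 4.1.** *The logit test with any consistent training rule has $\mathcal E(p,q)=0$ whenever $p$ and $q$ are non-atomic and mutually absolutely continuous.*

The analysis in [6] keeps the Lipschitz constant bounded. Following it, let $\mathcal F_\Lambda$ be the class of $\Lambda$-Lipschitz functions on $\mathcal M$ that vanish at some point. The next assumption describes that procedure when the networks fill out this class and the optimization error tends to zero.

**Assumption 1.** There are constants $\Delta_n\to0$ such that, for every training set, $\hat f\in\mathcal F_\Lambda$ and $L_n[\hat f]\ge\sup_{\mathcal F_\Lambda}L_n-\Delta_n$.

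**Theorem 4.2.** *Let $p\ne q$ be strictly positive Lipschitz densities on $\mathcal M$. There are $c,C,\Lambda_0>0$, depending only on $\mathcal M,p,q,\lambda$, such that for $\Lambda\ge\Lambda_0$ the logit test under Assumption 1 satisfies*

$$c\,\Lambda^{-d/(d+1)}\le\mathcal E(p,q)\le C\,\Lambda^{-d/(d+1)}.$$

For all large $\Lambda$ the class contains $\log(p/q)$, and $\hat f$ converges to it. The decay of the exponent is thus caused by rare training sets.

## 5 Optimal exponent of held-out tests

### 5.1 One round of training

For $0<\eta<1/2$, the label-smoothed objective is

$$L_n^\eta[f]=(1-\eta)L_n[f]+\eta L_n[-f].$$

Its population maximizer is $F_\eta(p/(p+q))$, where

$$F_\eta(a)=\log\frac{(1-\eta)a+\eta(1-a)}{\eta a+(1-\eta)(1-a)},\qquad |F_\eta|\le B_\eta:=\log\frac{1-\eta}\eta.$$

We require only that a fixed additional block cannot improve the trained network appreciably.

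**Assumption 2.** The witness $\hat f$ belongs to a deterministic finite class $\mathcal F_n$ of functions bounded by $B_\eta$, with $\log|\mathcal F_n|=o(n)$. For any fixed ReLU networks $g:\mathbb R^D\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ with rational weights, there are constants $\Delta_n\to0$ such that, for every training set,

$$L_n^\eta[\hat f+g+\psi\circ\hat f]\le L_n^\eta[\hat f]+\Delta_n.$$

This assumption does not involve $p$ or $q$, and it can always be met. Consider feed-forward networks with rational weights whose units are ReLUs, identities or clippings to $[-B_\eta,B_\eta]$, the output unit being a clipping. Let $\ell(f)$ be the least number of bits needed to list the units, connections and weights of such a network computing $f$.

**Lemma 5.1.** *A maximizer of $L_n^\eta[f]-\ell(f)/\sqrt n$ exists and satisfies Assumption 2.*

For $0<\lambda,h<1$, put

$$U(\eta)=1-\eta h,\qquad V(\eta)=1-h+2h\sqrt{\eta(1-\eta)},$$

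$$E(\lambda,h)=\min_{0<\eta<1/2}\big\{-2\lambda\log U(\eta)-2(1-\lambda)\log V(\eta)\big\}.\tag{3}$$

The objective is strictly convex. Its derivative tends to $-\infty$ at $0$ and is positive at $1/2$. It therefore has a unique minimizer $\eta(\lambda,h)$.

**Theorem 5.2.** *Let $0<\lambda,h<1$ and $n_0/n\to\lambda$.*

1. *Every one-round test satisfies $\inf_{\mathcal P_h(\mathcal M)}\mathcal E\le E(\lambda,h)$.*
2. *Under Assumption 2 with $\eta=\eta(\lambda,h)$, the logit test satisfies $\inf_{\mathcal P_h}\mathcal E\ge E(\lambda,h)$.*

**Corollary 5.3.** *We have $E(\lambda,h)\le-2\log(1-h/5)$, with equality exactly when $\lambda=3/5$. Under Assumption 2 with $\lambda=3/5$ and $\eta=1/5$, the logit test satisfies*

$$\mathcal E(p,q)\ge-2\log\big(1-h(p,q)/5\big)\quad\text{for every pair }(p,q).$$

As $h\to0$, the best one-round test thus guarantees one fifth of the exponent (1). With the half-half split, expanding (3) gives the fraction $(3-\sqrt5)/4\approx0.191$. So the choice of split has a small effect, while smoothing changes the exponent from zero to the optimal value.

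### 5.2 Several rounds of training

Define

$$u_1=2,\qquad u_{k+1}=u_k+\frac1{u_k},\qquad \eta_k=\frac1{1+u_k^2},\qquad c_k=1-\frac2{u_{k+1}}.$$

In particular $c_0=0$. Since $u_k^2\sim2k$, we have $1-c_K\sim\sqrt{2/K}$.

Given $K$, let $t_K=1$ and $t_{k-1}=(1-2\eta_k)t_k$. The batch fractions are $\mu_0=t_0$ and $\mu_k=t_k-t_{k-1}$. They are rational, so after ignoring a bounded number of pairs we may take $n_k=\mu_kn$.

| $K$ | $c_K$ | batch fractions | smoothing levels |
|---|---|---|---|
| 1 | $1/5$ | $(3,2)/5$ | $1/5$ |
| 2 | $9/29$ | $(63,42,40)/145$ | $1/5,\ 4/29$ |
| 3 | $361/941$ | $\approx(0.342,0.228,0.217,0.213)$ | $1/5,\ 4/29,\ 100/941$ |

Here we retrain only the last layer. Fix features $\varphi_1,\dots,\varphi_N\ge0$ with $\sum_l\varphi_l=1$. After batch $k<K$, let $\bar p_l$ and $\bar q_l$ be the averages of $\varphi_l$ over all $x$-samples and all $y$-samples seen so far. Solve

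$$(1-c_k)\tilde p_l+c_k\sqrt{\tilde p_l\tilde q_l}=\bar p_l,\qquad(1-c_k)\tilde q_l+c_k\sqrt{\tilde p_l\tilde q_l}=\bar q_l.\tag{4}$$

There is a unique nonnegative solution. Subtraction determines $\tilde p_l-\tilde q_l$, and the smaller left-hand side then increases continuously from $0$ to $\infty$ in the smaller unknown. With the convention $0/0=1/2$, set

$$f_{k+1}=\sum_l\theta_{k+1,l}\,\varphi_l,\qquad\theta_{k+1,l}=F_{\eta_{k+1}}\Big(\frac{\tilde p_l}{\tilde p_l+\tilde q_l}\Big).\tag{5}$$

Reject when $\sum_{k\ge1}n_k\hat T_k>2B\sqrt{n/\alpha}$, where $B=2\log u_K$. Under the null this is a sum of at most $n$ martingale differences bounded by $2B$, so the test has level $\alpha$.

Let $p_l=\int\varphi_lp$, $q_l=\int\varphi_lq$ and $h_\varphi=1-\sum_l\sqrt{p_lq_l}$. Call the features *refining* if, as $n\to\infty$:

- $N\log n=o(n)$;
- all but one have supports whose diameters tend uniformly to zero;
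- the remaining one vanishes on balls increasing to $\mathbb R^D$.

Piecewise linear hat functions on slowly refined grids, together with one minus their sum, are an example. With these features each $f_k$ is a ReLU network [1].

**Theorem 5.4.** *Fix $K\ge1$.*

1. *For $0<h<1$, every $K$-round test, with any batch sizes, satisfies*
$$\inf_{\mathcal P_h(\mathcal M)}\mathcal E\le-2\log(1-c_Kh).$$
2. *For every pair $(p,q)$, the test above satisfies*
$$\beta_n(p,q)\le e^{B\sqrt{n/\alpha}}\,(n+1)^{2(K+1)N}\,(1-c_Kh_\varphi)^{2n}.$$
*With refining features, $\mathcal E(p,q)\ge-2\log(1-c_Kh(p,q))$ for every pair.*

### 5.3 Hidden components and a pointwise inequality

Both impossibility results follow from one construction, in which a new component appears in each batch.

**Proposition 5.5.** *Let $m_0,\dots,m_K>0$ have partial sums $M_k$, with $\kappa:=1-M_K>0$. Put*

$$Z_0=\kappa+m_0,\qquad Z_k=\kappa+2\sqrt{M_{k-1}m_k}\quad(k\ge1).$$

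*For every $h<M_K$ there is a finite family in $\mathcal P_h(\mathcal M)$ on which every $K$-round test satisfies*

$$\max\beta_n\ge e^{-o(n)}\prod_{k=0}^KZ_k^{2n_k}.$$

*The $o(n)$ term is uniform over tests and batch sizes.*

Both attainability results follow from one inequality.

**Lemma 5.6.** *Let $0<\eta<1/2$ and $u=\sqrt{(1-\eta)/\eta}$. Let $a\in[0,1]$, $b=1-a$ and $w=e^{F_\eta(a)/2}$. For all numbers $p,q\ge0$,*

$$\Big(u-\frac1u\Big)\big(\sqrt{ap}+\sqrt{bq}\big)^2+\frac pw+qw\ \le\ u(p+q)+2\Big(1-\frac1u\Big)\sqrt{pq}.$$

The first term controls how likely training is to produce the class probability $a$. The next two control how likely the resulting witness is to fail on the testing set.

## 6 Proofs

We use the method of types [7, Section 11.1]. For $m$ independent draws from a distribution $v$ on $N$ symbols, there are at most $(m+1)^N$ possible empirical distributions. Each such $\hat v$ has probability between $(m+1)^{-N}e^{-m\,\mathrm{KL}(\hat v\|v)}$ and $e^{-m\,\mathrm{KL}(\hat v\|v)}$.

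### 6.1 Proofs in Section 4

**Proof of Proposition 4.1.** Fix $0<\varepsilon<1/3$ and a set $A$ with $0<(p+q)(A)<\varepsilon$. Then $q(A)>0$. Condition on the event that no training $y_i$ lies in $A$, which has probability at least $(1-\varepsilon)^{n_0}$. The training samples are now independent draws from $p$ and $q'=q\mathbf 1_{A^c}/q(A^c)$.

By consistency at $(p,q')$, $\hat f$ tends to $+\infty$ on $A$ and to the finite function $\log(p/q')$ off $A$. The convergence holds in $(p+q)$-measure, because $q\ll p$. Hence there is a constant $M>0$ such that, with conditional probability tending to one,

$$(p+q)(|\hat f|>M)<3\varepsilon,\qquad q\big(\hat f>8M/q(A)\big)>q(A)/2.$$

Fix such an $\hat f$. With probability at least $(1-3\varepsilon)^{2n_1}$, all testing samples satisfy $\hat f(x_i)\le M$ and $\hat f(y_i)\ge-M$. Given this, with probability tending to one, at least a fraction $q(A)/4$ of the values $\hat f(y_i)$ exceed $8M/q(A)$.

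In that case the $y$-average is at least $M$, so $\hat T\le0\le\tau$. Thus $\beta_n\ge(1-o(1))(1-3\varepsilon)^{2n}$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.2.** Put $r=\Lambda^{-1/(d+1)}$, so that $\Lambda r=r^{-d}$. Constants below do not depend on $\Lambda$. A Euclidean ball of radius $s$ centered on $\mathcal M$ has $\nu$-measure asymptotic to a constant times $s^d$ as $s\to0$, uniformly in the center. The class $\mathcal F_\Lambda$ is compact in the uniform norm.

*Lower bound.* Write $\|f\|_1=\int|f|(p+q)/2$. Comparing $f$ with its average over a ball of radius $r$ gives

$$\|f\|_\infty\le Cr^{-d}(1+\|f\|_1),\qquad f\in\mathcal F_\Lambda.\tag{6}$$

The function $f^*=\log(p/q)$ has a zero by connectedness, so it lies in $\mathcal F_\Lambda$ for large $\Lambda$. Let $J=L[f^*]>0$. Since $\log2\sigma(t)=t/2-\log\cosh(t/2)$,

$$\tfrac14T[f]-L[f]=\int\log\cosh(f/2)\,\frac{p+q}2\ge\max\{0,\ \tfrac12\|f\|_1-\log2\}.$$

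Consequently

$$\tfrac12J-\big(L[f]-\tfrac14T[f]\big)\ge c(1+\|f\|_1).\tag{7}$$

By Hoeffding's inequality, $L_n[f^*]\ge3J/4$ except with probability $e^{-cn}$. Suppose this holds and the test accepts. Assumption 1 and (2) give $L_n[\hat f]-\hat T[\hat f]/4\ge3J/4-o(1)$. For large $n$, some member $f$ of a fixed finite $J/10$-net of $\mathcal F_\Lambda$ therefore satisfies

$$L_n[f]-\hat T[f]/4\ge J/2.$$

By (7), one of the four empirical averages on the left then deviates from its mean by at least $c(1+\|f\|_1)$. Each summand is bounded in absolute value by $|f|$. By (6), the summands are bounded by $Cr^{-d}(1+\|f\|_1)$ and have variance at most $Cr^{-d}(1+\|f\|_1)^2$. Bernstein's inequality bounds the probability of this deviation by $8e^{-cnr^d}$. The net does not depend on $n$, so $\mathcal E\ge cr^d$.

*Upper bound.* Let $A$ and $A'$ be the balls of radii $r$ and $r/2$ around a point $z_0\in\mathcal M$. Condition on no training $y_i$ lying in $A$. This event has probability at least $e^{-Cnr^d}$.

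Let $q'=q\mathbf 1_{A^c}/q(A^c)$, and let $L'$ be the population objective for $(p,q')$. By compactness and the uniform law of large numbers, the uniform distance from $\hat f$ to the set of maximizers of $L'$ over $\mathcal F_\Lambda$ tends to zero in conditional probability. Any such maximizer $f$ has three properties.

(i) *It maximizes $L'$ over all $\Lambda$-Lipschitz functions.* A continuous function $g$ without a zero has constant sign, say positive. For $0\le s\le\min g$,

$$\frac d{ds}L'[g-s]=\frac12\int\big[q'\sigma(g-s)-p\,\sigma(s-g)\big]\ge0.$$

So $g$ can be shifted into $\mathcal F_\Lambda$ without loss. The negative case is symmetric.

(ii) *It is large on $A'$.* Choose a constant $M$ with $\log(p/q')\ge-M$ off $A$, and put $g(z)=-M+\Lambda(r-\|z-z_0\|)_+$. At every $z$, the function $t\mapsto p\log\sigma(t)+q'\log\sigma(-t)$ is strictly increasing for $t\le g(z)$. The $\Lambda$-Lipschitz function $\max(f,g)$ would therefore beat $f$ unless $f\ge g$. Hence $f\ge-M$ everywhere, and $f\ge r^{-d}/2-M$ on $A'$.

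(iii) *Its mean is bounded above.* From $L'[f]\ge L'[0]=0$, $\log2\sigma(f)\le\log 2$ and $\log2\sigma(-f)\le\log2-f_+$, we get $\int f_+q'\le2\log2$. The annulus with radii $r$ and $2r$ has measure at least $cr^d$, so it contains a point where $f\le Cr^{-d}$. Then $f\le Cr^{-d}+3\Lambda r$ on $A$. Together these bounds give $\int fp\le C$.

So there is a constant $C_1$ such that, with conditional probability tending to one,

$$\hat f\ge-C_1+\tfrac12r^{-d}\mathbf 1_{A'},\qquad\int\hat fp\le C_1.$$

Let $\delta=(4C_1+4)r^d$. Both $\delta$ and $q(A')$ have order $r^d$, so the divergence between the corresponding Bernoulli laws is $O(r^d)$. Thus exactly $\lceil\delta n_1\rceil$ testing samples $y_i$ fall in $A'$ with probability at least $e^{-Cnr^d-o(n)}$.

On that event the $y$-average of $\hat f$ is at least $C_1+2$. Independently, the $x$-average is at most $C_1+1$ with probability tending to one. The test then accepts, which proves $\mathcal E\le Cr^d$. ∎

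### 6.2 Proofs in Section 5.3

**Proof of Proposition 5.5.**

*The family.* Fix a large integer $N$. Choose smooth probability densities $\nu_I$, indexed by words $I\in\{1,\dots,N\}^{K+1}$, with disjoint supports whose union has $\nu$-measure at most $1/N$. A word of length $k+1$ has *level* $k$. For a word $I$ of level below $K$, let $\nu_I$ be the average of the densities of its extensions.

For $\omega=(I_k,J_k)_{k=0}^K$, where $I_k\ne J_k$ are words of level $k$, define

$$p_\omega=\kappa\nu+\sum_km_k\nu_{I_k},\qquad q_\omega=\kappa\nu+\sum_km_k\nu_{J_k}.$$

These densities are smooth and positive. The affinity $\int\sqrt{\nu_I\nu_J}$ is zero for distinct words of the same level, and at most $N^{-1/2}$ for words of different levels. By Cauchy–Schwarz, the affinity of $\nu$ and $\nu_I$ is also at most $N^{-1/2}$. Subadditivity of the square root gives

$$\int\sqrt{p_\omega q_\omega}\le\kappa+(K+2)^2N^{-1/2}.$$

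For large $N$, all these pairs lie in $\mathcal P_h(\mathcal M)$.

*An event for each batch.* Generate each sample by first drawing its mixture component. Let $Q_0$ be the law of batch $0$ restricted to the event that no component of level above $0$ is drawn. Its total mass is $Z_0^{2n_0}$.

For $k\ge1$, expand the older components over the words of level $k$:

$$\sum_{j<k}m_j\nu_{I_j}=M_{k-1}\sum_I\pi_I\nu_I.$$

An $x$-sample is now *common*, *old of type $I$*, or *new*, with probabilities $\kappa$, $M_{k-1}\pi_I$ and $m_k$. Otherwise it comes from a later component. Put

$$s=\lceil\sqrt n\rceil,\qquad\gamma=\Big\lfloor\frac{n_k\sqrt{M_{k-1}m_k}}{Z_ks}\Big\rfloor.$$

Choose integers $\gamma_I\ge0$ with sum $\gamma$ and $|\gamma_I-\gamma\pi_I|<1$. Require that batch $k$ contain exactly $s\gamma_I$ old $x$-samples of each type $I$, exactly $s\gamma$ new ones, and otherwise only common ones. Impose the analogous requirement on the $y$-samples, with the same $\gamma$. Let $Q_k$ be the law of the batch restricted to this event. It depends on $\omega$ only through $(I_j,J_j)_{j\le k}$.

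The required counts are within $O(\sqrt n)$ of $n_k$ times the probability vector

$$Z_k^{-1}\big(\kappa,\ (\sqrt{M_{k-1}m_k}\,\pi_I)_I,\ \sqrt{M_{k-1}m_k}\big).$$

Its divergence from the true component probabilities is $-\log Z_k$, since the terms involving $\log(m_k/M_{k-1})$ cancel. Changing the counts by $O(\sqrt n)$ changes $n_k$ times the divergence by $O(\sqrt n\log n)$. By the method of types, $Q_k$ has mass at least $Z_k^{2n_k}e^{-O(\sqrt n\log n)}$.

*Placing the new components.* Fix any witness $f$ and any $(I_j,J_j)_{j<k}$. For each word $I$ of level $k$, let $e_I$ be a median of the sum of $f$ over $s$ independent draws from $\nu_I$. Choose distinct $I_k,J_k$ so that $e_{I_k}$ is smallest and $e_{J_k}$ is largest.

Given the component labels, group the non-common samples into blocks of $s$ samples with the same label. There are $2\gamma$ blocks on each side, and all blocks are independent. With probability at least $2^{-4\gamma}$, every $x$-block sum is at most its median and every $y$-block sum is at least its median. Then

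$$\sum_{x\text{-blocks}}f\ \le\ \gamma(e_{I_k}+e_{J_k})\ \le\sum_{y\text{-blocks}}f.$$

The two sides have equally many common samples. By symmetry, their contribution to $\hat T_k$ is nonpositive with probability at least $1/2$. Since $\gamma\le\sqrt n$, we have shown that, for every witness and all earlier choices,

$$\sum_{I_k\ne J_k}Q_k(\hat T_k\le0)\ge Z_k^{2n_k}e^{-o(n)}.\tag{8}$$

*Combining the batches.* Fix the algorithm's random seed. The law of each batch dominates $Q_k$, so

$$\sum_\omega\Pr{}_\omega[\text{accept}]\ge\sum_{I_0\ne J_0}\int dQ_0\sum_{I_1\ne J_1}\int_{\hat T_1\le0}dQ_1\cdots\sum_{I_K\ne J_K}\int_{\hat T_K\le0}dQ_K.$$

The witness $f_k$ is determined by the outer variables, so (8) applies from the innermost sum outward. Average over the seed and divide by the size of the family, which does not depend on $n$. ∎

**Proof of Lemma 5.6.** We have $w^2=(u^2a+b)/(a+u^2b)$. Hence $1/u\le w\le u$, and

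$$(u^2-1)a=\frac{u^2w^2-1}{1+w^2},\qquad(u^2-1)b=\frac{u^2-w^2}{1+w^2}.$$

Put

$$S_\pm=(uw\pm1)(u\pm w)=(u^2+1)w\pm u(1+w^2)\ge0.$$

Subtract the left side of the claimed inequality from the right side and multiply by $u(1+w^2)$. The result is

$$S_-\Big(\frac pw+qw\Big)+2\sqrt{pq}\,\Big[(u-1)(1+w^2)-\sqrt{S_-S_+}\Big].$$

Since $p/w+qw\ge2\sqrt{pq}$, this is at least $2\sqrt{pq}\,(S-\sqrt{S_-S_+})$, where

$$S=S_-+(u-1)(1+w^2)=(u^2+1)w-(1+w^2)>0.$$

Finally, $S^2-S_-S_+=(u^2+1)(1+w^2)(1-w)^2\ge0$. ∎

### 6.3 Proofs in Section 5.1

**Proof of Lemma 5.1.** We have $L_n^\eta\le\log2$ and $L_n^\eta[0]=0$. So only networks with $\ell(f)=O(\sqrt n)$ can compete with the zero network. There are $e^{O(\sqrt n)}$ of them, which gives existence and the class $\mathcal F_n$.

Each sample's contribution to $L_n^\eta$ is concave in the value of $f$, with maximum at $B_\eta$ or $-B_\eta$. Clipping to $[-B_\eta,B_\eta]$ therefore cannot lower the objective. The clipped version of $\hat f+g+\psi\circ\hat f$ needs a fixed number of additional units and connections, hence $O(\log n)$ additional bits. Optimality of $\hat f$ gives $\Delta_n=O(\log n/\sqrt n)$. ∎

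**Proof of Theorem 5.2.**

*Part 1.* Take $h'\in(h,1)$ and $\eta=\eta(\lambda,h)$. Apply Proposition 5.5 with $m_0=(1-\eta)h'$ and $m_1=\eta h'$. One member of the finite family satisfies the bound for infinitely many $n$. Its exponent is at most $-2\lambda\log Z_0-2(1-\lambda)\log Z_1$, which tends to $E(\lambda,h)$ as $h'\downarrow h$.

*Part 2.* Fix $(p,q)\in\mathcal P_h$ and $\varepsilon>0$. Take densities with respect to the average of the two distributions, so that $p+q=2$. Let $u=\sqrt{(1-\eta)/\eta}$. For $f\in\mathcal F_n$, put

$$a=\frac{\sigma(f)-\eta}{1-2\eta}\in[0,1],\qquad b=1-a,$$

so that $f=F_\eta(a)$. Define

$$U_f=\frac12\int\big(\sqrt{ap}+\sqrt{bq}\big)^2,\qquad V_f=\frac12\int\big(pe^{-f/2}+qe^{f/2}\big).$$

Integrating Lemma 5.6 gives

$$(u-1/u)U_f+V_f\le W:=u+(1-1/u)(1-h).\tag{9}$$

*Step 1: a direction of improvement.* For $\delta>0$ let $P=(p+\delta)/(a+\delta)$, $Q=(q+\delta)/(b+\delta)$ and $H=\log(P/Q)$. The weighted AM–GM inequality gives

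$$\begin{aligned}pe^{-bH}+qe^{aH}&\le(p+\delta)e^{-bH}+(q+\delta)e^{aH}=(1+2\delta)P^aQ^b\\&\le(1+2\delta)\big(a\sqrt P+b\sqrt Q\big)^2\le\big(\sqrt{ap}+\sqrt{bq}\big)^2+O(\sqrt\delta).\end{aligned}$$

The error is uniform. Now $H$ is the sum of the bounded function $\log\frac{p+\delta}{q+\delta}$ and a fixed continuous function of $f$. Approximate the first in $L^1$ by a ReLU network $g$, truncated at a level depending only on $\delta$. Approximate the second uniformly on $[-B_\eta,B_\eta]$ by a ReLU network $\psi$. Both can have rational weights, and neither depends on $f$ or $n$.

Choose $\delta$ first and then the approximations. We obtain $H_f=g+\psi\circ f$, bounded by a constant $C$, such that for every $f$,

$$\frac12\int\big(pe^{-bH_f}+qe^{aH_f}\big)\le U_f+\varepsilon.\tag{10}$$

*Step 2: the probability of training to $f$.* The derivative of $s\mapsto L_n^\eta[f+sH_f]$ at zero is $\frac{1-2\eta}2\Gamma_n(f)$, where

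$$\Gamma_n(f)=\frac1{n_0}\sum_{\rm train}\big[(bH_f)(x_i)-(aH_f)(y_i)\big].$$

The second derivative is at least $-C^2/4$. Applying Assumption 2 to $(sg,s\psi)$, for rational $s>0$, gives

$$\tfrac{1-2\eta}2\,\Gamma_n(\hat f)\le sC^2/8+\Delta_n/s.$$

Choose $s$ small. For all large $n$, every training set then satisfies $\Gamma_n(\hat f)\le\varepsilon$. Markov's inequality, AM–GM and (10) yield

$$\Pr[\hat f=f]\le\Pr[\Gamma_n(f)\le\varepsilon]\le e^{n\varepsilon}\Big(\int pe^{-bH_f}\int qe^{aH_f}\Big)^{n_0}\le e^{n\varepsilon}(U_f+\varepsilon)^{2n_0}.$$

*Step 3: the testing set.* Markov's inequality for $e^{-n_1\hat T/2}$, together with (2), gives

$$\Pr[\text{accept}\mid\hat f=f]\le e^{O(\sqrt n)}V_f^{2n_1}.$$

Both $U_f+\varepsilon$ and $V_f$ stay in a fixed compact subset of $(0,\infty)$. Summing over $\mathcal F_n$, we get

$$\beta_n\le e^{n\varepsilon+o(n)}\max_f\big[(U_f+\varepsilon)^\lambda V_f^{1-\lambda}\big]^{2n}.\tag{11}$$

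*Step 4: optimization.* Write $U=U(\eta)$ and $V=V(\eta)$. Substituting $\eta=1/(1+u^2)$ shows that $(u-1/u)U+V=W$. Since $V'(\eta)=h(u-1/u)$, the first-order condition in (3) is

$$(u-1/u)\,U/V=\lambda/(1-\lambda).\tag{12}$$

Hence $(u-1/u)U=\lambda W$ and $V=(1-\lambda)W$. By AM–GM, (9) and $W\ge u$,

$$\Big(\frac{U_f+\varepsilon}U\Big)^\lambda\Big(\frac{V_f}V\Big)^{1-\lambda}\le\frac{(u-1/u)(U_f+\varepsilon)+V_f}W\le1+\varepsilon.$$

Substitute this in (11) and let $\varepsilon\to0$. ∎

**Proof of Corollary 5.3.** At $\eta=1/5$ we have $u=2$ and $U=V=1-h/5$, which gives the inequality. By (12), this $\eta$ is the minimizer exactly when $\lambda/(1-\lambda)=3/2$. That condition does not involve $h$, so Theorem 5.2 applies to the same test for every $h$. Let $h\uparrow h(p,q)$. ∎

### 6.4 Proofs in Section 5.2

For $x\ge0$ and $y>0$, write $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. The inequality $\log t\le t-1$ gives $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

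We first prove a deterministic inequality for one feature, and drop its index $l$.

**Lemma 6.1.** *Let $\hat p_k,\hat q_k\ge0$ be the averages of a feature over the two samples in batch $k$. Define $\theta_k$ by (4)–(5), with $\theta_0=0$. For all numbers $p,q>0$,*

$$\sum_{k=0}^K\mu_k\Big[\mathrm{kl}(\hat p_k,p)+\mathrm{kl}(\hat q_k,q)+\tfrac12\theta_k(\hat p_k-\hat q_k)\Big]\ge c_K(\sqrt p-\sqrt q)^2.$$

**Proof.** Put $R_k=(1-c_k)t_k$ and $G_k=c_kt_k$. For $k\ge1$ we have $\mu_k=2t_k/(u_ku_{k+1})$. It follows that

$$R_k=\mu_ku_k,\qquad R_{k-1}=\mu_k(u_k-1/u_k),\qquad G_k-G_{k-1}=\mu_k(1-1/u_k).\tag{13}$$

Let $\Phi_k(p,q)$ be the sum in the lemma taken up to index $k$, minus $G_k(\sqrt p-\sqrt q)^2$. We prove $\Phi_k\ge0$ by induction. It holds for $k=0$, because $G_0=\theta_0=0$.

Suppose $\Phi_k\ge0$, and let $(\tilde p,\tilde q)$ solve (4) after batch $k$. Up to a term independent of $(p,q)$,

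$$\Phi_k=R_k(p+q)+2G_k\sqrt{pq}-t_k\bar p\log p-t_k\bar q\log q.$$

By (4), $\Phi_k$ therefore differs by a constant from

$$R_k\big[\mathrm{kl}(\tilde p,p)+\mathrm{kl}(\tilde q,q)\big]+2G_k\,\mathrm{kl}\big(\sqrt{\tilde p\tilde q},\sqrt{pq}\big).$$

This expression has infimum zero, so the constant is $\inf\Phi_k\ge0$. With $a=\tilde p/(\tilde p+\tilde q)$ and $b=1-a$, we obtain

$$\Phi_k\ge R_k\big[(\sqrt p-\sqrt{\tilde p})^2+(\sqrt q-\sqrt{\tilde q})^2\big]\ge R_k\big[p+q-(\sqrt{ap}+\sqrt{bq})^2\big].\tag{14}$$

The last bracket is the squared distance from $(\sqrt p,\sqrt q)$ to the line spanned by $(\sqrt a,\sqrt b)$, and that line contains $(\sqrt{\tilde p},\sqrt{\tilde q})$.

Let $u=u_{k+1}$ and $w=e^{\theta_{k+1}/2}$. Since $\mathrm{kl}(\hat p_{k+1},p/w)$ and $\mathrm{kl}(\hat q_{k+1},qw)$ are nonnegative, the bracket of index $k+1$ in the lemma is at least $p+q-p/w-qw$. Combining this with (13) and (14) gives

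$$\frac{\Phi_{k+1}}{\mu_{k+1}}\ge u(p+q)+2\Big(1-\frac1u\Big)\sqrt{pq}-\Big(u-\frac1u\Big)(\sqrt{ap}+\sqrt{bq})^2-\frac pw-qw.$$

This is nonnegative by Lemma 5.6. Since $G_K=c_K$, the proof is complete. ∎

**Proof of Theorem 5.4.**

*Part 1.* For $h'\in(h,1)$, apply Proposition 5.5 with $M_k=h'u_{k+1}/u_{K+1}$. For $k\ge1$ we have $m_k=h'/(u_ku_{K+1})$, and so

$$2\sqrt{M_{k-1}m_k}=2h'/u_{K+1}=m_0.$$

Every $Z_k$ thus equals $1-c_Kh'$, and the bound does not depend on the batch sizes. Choose a member of the family that satisfies it infinitely often, and let $h'\downarrow h$.

*Part 2.* Let $s=1/(1-c_Kh_\varphi)$. Apply Lemma 6.1 to feature $l$ at the point $(sp_l,sq_l)$. If $p_l$ or $q_l$ is zero, the corresponding empirical averages vanish almost surely, and the lemma extends by continuity. Define

$$\mathcal I=\sum_{k=0}^K\mu_k\Big[\mathrm{KL}\big((\hat p_{k,l})_l\,\|\,(p_l)_l\big)+\mathrm{KL}\big((\hat q_{k,l})_l\,\|\,(q_l)_l\big)\Big].$$

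Summing over $l$ gives

$$\mathcal I+2(s-1-\log s)+\frac12\sum_{k\ge1}\mu_k\hat T_k\ge2sc_Kh_\varphi.$$

Since $sc_Kh_\varphi=s-1$, acceptance implies

$$n\mathcal I\ge2n\log s-B\sqrt{n/\alpha}.\tag{15}$$

To bound the exponential moment of $\mathcal I$, we use a convexity reduction as in [16]. Give each sample $z$ an independent random label $l$ with probabilities $\varphi_l(z)$. The feature averages are conditional expectations of the empirical label distributions, and $e^{n_k\mathrm{KL}(\cdot\|v)}$ is convex. Jensen's inequality, the method of types and independence give

$$\mathbb E\,e^{n\mathcal I}\le(n+1)^{2(K+1)N}.$$

Markov's inequality and (15) prove the finite-sample bound.

For refining features, pick a point $z_l$ in the support of each $\varphi_l$. The measures $\sum_lp_l\delta_{z_l}$ and $\sum_lq_l\delta_{z_l}$ converge weakly to $p$ and $q$, and their squared Hellinger distance is at most $h_\varphi$. This distance is weakly lower semicontinuous, so $\liminf h_\varphi\ge h(p,q)$. The claim about $\mathcal E$ follows. ∎

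## 7 Conclusion and discussion

Once the randomness of training is counted, the error exponent of a logit test depends on the loss. A consistent estimate of the log density ratio has exponent zero for equivalent non-atomic distributions, while a label-smoothed estimate is minimax optimal among one-round tests. The remaining gap to (1) comes from components that the training set missed. Theorem 5.4 gives the exact part of this gap that each retraining recovers.

The optimality results are worst-case statements at a given Hellinger distance, and particular pairs may have larger exponents. They concern a fixed alternative and very small type-II error, so they do not determine the best split at moderate power. The impossibility results cover one-sided mean statistics, with witnesses trained on earlier batches of deterministic sizes. Two-sided statistics, cross-fitting and unequal sample sizes are not treated here.
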